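# Approximating the Best Weak-Diameter Decomposition of Every Graph in Distributed and Parallel Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A low-diameter decomposition (LDD) of quality $\alpha$ is a random partition into clusters of diameter at most $\mathcal D$ that cuts each edge $e$ with probability at most $\alpha\ell_e/\mathcal D$. Fast LDD algorithms have so far been measured against the worst graph of a class. We measure them against $\alpha(G)$, the best quality that the input graph itself admits at all scales with weak diameter.

For every undirected graph with polynomially bounded lengths and every $1\le k\le\log n$, we compute weak-diameter LDDs of quality $O(k\cdot\alpha(G))$. This takes $\tilde O(mn^{1/k})$ work and polylogarithmic depth in the PRAM, $\tilde O(n^{1/k})$ rounds in HYBRID, and $\tilde O(n^{1/k}(\mathrm{HD}+\sqrt n))$ rounds in CONGEST, where HD is the hop diameter. The algorithm needs no structural information about the graph.

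We also show that both of its restrictions are necessary. First, for $k$ up to a small constant times $(\log n)^{1/3}$, quality $k\cdot\alpha(G)$ requires $n^{\Omega(1/k)}$ HYBRID rounds. Second, there are graphs with $\alpha(G)\le 12$ on which strong diameter forces quality $2^{\Omega(\sqrt{\log\log n})}$ at some scale.

## 1 Introduction

This paper asks how quickly one can compute a decomposition that is nearly as good as the input graph allows. Throughout, $G=(V,E,\ell)$ is connected and undirected, has $n$ nodes and $m$ edges, and has integer lengths in $[1,\mathrm{poly}(n)]$. We write $d$ for its metric and $B(v,r)$ for closed balls. The *weak* diameter of a node set is measured in $G$, and the *strong* diameter in the induced subgraph. An edge is *cut* by a partition if its endpoints lie in different clusters. The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Definition 1 (LDD).** A weak (strong) LDD with diameter $\mathcal D$ and quality $\alpha\ge1$ is a random partition of $V$ such that:

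1. every cluster has weak (strong) diameter at most $\mathcal D$;
2. every edge $e$ is cut with probability at most $\alpha\ell_e/\mathcal D$.

**Definition 2 (Optimal Quality).** Let $\alpha(G,\mathcal D)$ be the least quality of a weak LDD of $G$ with diameter $\mathcal D$, and let $\alpha(G):=\sup_{\mathcal D}\alpha(G,\mathcal D)$.

Every graph has $\alpha(G)=O(\log n)$ [Bar96], and many have much less. The bound is $O(\log t)$ for $K_t$-minor-free graphs [CF25] and $O(\mathrm{ddim})$ for doubling dimension ddim [GKL03]. It is $O(\sqrt{\log n})$ if the metric embeds into Euclidean space with constant distortion [CCG+98]. Each of these bounds has its own construction.

### 1.1 Applications of Instance-Optimal LDDs

LDDs drive divide-and-conquer algorithms for tree embeddings, spanners and routing, and their quality enters the resulting guarantees. An input network, however, seldom comes with coordinates or with a description of its structure. It may also decompose well for a reason that nobody has classified.

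An algorithm that competes with $\alpha(G)$ avoids both problems. It turns every existence proof for weak LDDs, however non-constructive, into a distributed and parallel algorithm.

### 1.2 The Meta-Model

We use the meta-model of Dou, Götte, Hillebrandt, Scheideler and Werthmann [DGH+24]. An *operation* is one of the following:

- **Approximate SetSSP.** A virtual source is joined to a subgraph of $G$ by edges of chosen nonnegative lengths. We obtain a $(1+\epsilon)$-approximate shortest path tree from the source, together with the distances in that tree. Here $\epsilon\ge1/\mathrm{polylog}(n)$.
- **Minor aggregation.** In each of several disjoint connected node sets, all nodes learn the sum or minimum of their $\tilde O(1)$-bit inputs.
- **Local exchange.** Neighbors exchange $\tilde O(1)$ bits.

Operations that do not depend on one another form a *batch*.

**Fact 1 ([DGH+24, Theorem 1], [RGH+22]).** With high probability, one operation takes $\tilde O(\mathrm{HD}+\sqrt n)$ rounds in CONGEST, $\tilde O(1)$ rounds in HYBRID, and $\tilde O(m)$ work and $\tilde O(1)$ depth in the PRAM.

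In HYBRID, a node communicates over its edges and may also send and receive $O(\log n)$ global messages of $O(\log n)$ bits per round. Real numbers are kept to $\tilde O(1)$ bits. Since lengths are polynomially bounded, this rounding affects only constants, and we omit it.

### 1.3 Related Work

Becker, Emek and Lenzen [BEL20] obtained weak LDDs of quality $O(\log n)$ from $\tilde O(1)$ approximate shortest path computations. Our starting point, [DGH+24], achieves the same quality with strong diameter. It also achieves $O(\log\log n)$ on universally $\tilde O(1)$-path separable graphs without computing an embedding, although its analysis depends on path separators. Fast decompositions of high-dimensional point sets are studied in [KPP26]. All these guarantees are worst-case bounds over a class.

Guarantees relative to the input were introduced by Krauthgamer and Roughgarden [KR11], which is the closest earlier work. They 2-approximate the optimal quality in polynomial time by rounding a linear program in which every point is a possible label for every other point. That program has at least quadratic size in general. We know of no earlier constant-factor approximation with subquadratic work on sparse graphs.

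### 1.4 Our Contribution & Structure of This Paper

Our main result is a single algorithm for all graphs.

**Theorem 1 (Instance-Optimal LDDs).** For every graph $G$, every $\mathcal D>0$ and every $1\le k\le\log n$, one can compute a weak LDD with diameter $\mathcal D$ and quality
$$O\big(k\cdot\alpha(G,\mathcal D/(60k))\big)\le O(k\cdot\alpha(G)).$$
The algorithm uses $\tilde O(n^{1/k})$ operations in $\tilde O(1)$ batches and is not told $\alpha(G)$.

Fact 1 gives the runtimes in the abstract. For any fixed $\varepsilon>0$, we get a constant-factor approximation with $\tilde O(mn^{\varepsilon})$ work and polylogarithmic depth. In particular, this one algorithm matches all the class bounds listed above up to a factor $O(1/\varepsilon)$.

On the classes they cover, the algorithms of [DGH+24] keep two advantages: they use only $\tilde O(1)$ operations, and they give strong diameter. We prove that neither is compatible with quality $O(\alpha(G))$ on all graphs.

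**Theorem 2 (Matching Lower Bound).** There is a constant $c>0$ such that the following holds for all large $n$ and all $1\le k\le c(\log n)^{1/3}$. Suppose that a HYBRID algorithm, given any $n$-node graph $G$ and any $\mathcal D$, outputs a partition that

1. has weak diameter at most $\mathcal D$ with probability at least $0.9$, and
2. cuts each edge $e$ with probability at most $k\,\alpha(G)\ell_e/\mathcal D$.

Then it needs $n^{\Omega(1/k)}$ rounds, even if the edges have unlimited bandwidth.

By Fact 1, the same bound holds for the number of operations. In this range of $k$, an $O(k)$-approximation therefore costs $n^{\Theta(1/k)}$ operations.

**Theorem 3 (Weak Versus Strong Diameter).** For all integers $q,t\ge2$, there is a graph with $\log n=O((5q^t)^t)$ and $\alpha(G)\le6q$ on which every strong LDD with diameter $q^t$ has quality at least $q^t/2$.

With $q=2$, this separates weak quality $12$ from strong quality $2^{\Omega(\sqrt{\log\log n})}$. With $t=2$, the ratio is $\Omega((\log n)^{1/4})$. We know of no earlier unbounded separation in which the weak bound holds at all scales.

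Section 2 builds a cover that leaves each node only $\tilde O(n^{1/k})$ labels. Section 3 solves a labeling program over these labels in polylogarithmically many iterations and proves Theorem 1. Sections 4 and 5 prove Theorems 2 and 3. Two technical proofs are in the appendix.

## 2 Smooth Covers from Approximate Shortest Paths

We use sparse covers in the style of [AP90], equipped with Lipschitz cutoff functions.

**Definition 3 (Smooth Cover).** An $(r,\mathcal D,s)$-cover consists of partitions $P_1,\dots,P_s$ of weak diameter at most $\mathcal D$ and functions $\theta_1,\dots,\theta_s:V\to[0,1]$ such that:

- **(C1)** $|\theta_j(u)-\theta_j(v)|\le8d(u,v)/r$ for all $u,v,j$.
- **(C2)** $\theta_j$ vanishes at both endpoints of every edge of length at most $r$ that $P_j$ cuts.
- **(C3)** For every $v$, some $\theta_j$ equals $1$ on all of $B(v,r)$.

Approximate distances need not be Lipschitz. The next lemma repairs this with the smoothing technique of [RHM+23]. Its proof is in Appendix A.

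**Lemma 1 (Ramps).** Given $Z\subseteq V$ and $1\le r\le\mathrm{poly}(n)$, one can compute with $\tilde O(1)$ operations an $(8/r)$-Lipschitz function $\theta:V\to[0,1]$ such that $\theta=0$ on $Z$ and $\theta(v)=1$ whenever $d(v,Z)\ge r$.

**Lemma 2 (Computing Covers).** For $1\le k\le\log n$ and $1\le r\le\mathrm{poly}(n)$, one can compute an $(r,60kr,s)$-cover with $s=O(n^{1/k}\log n)$, using $\tilde O(s)$ operations in $\tilde O(1)$ batches. Property (C3) holds with high probability, and all other properties always hold.

*Proof.* We use random shifts [MPX13] with approximate distances, as in [BEL20, DGH+24]. Put $R=3r$ and $H=9kR$. Each node $u$ draws an exponential variable $\delta_u$ of rate $\ln n/(3kR)$ and is joined to the virtual source with length $H-\min(\delta_u,H)$. Run SetSSP with $\epsilon=1/(10k)$, and let the subtrees below the source be the clusters.

Every node is within distance $H$ of the source. So the additive error is less than $R$, and each cluster has radius at most $10kR$.

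Fix $v$. By memorylessness [MPX13], the smallest of the values $d(u,v)-\delta_u$ is at least $3R$ below all the others with probability at least $n^{-1/k}$. Some $\delta_u$ exceeds $H$ with probability at most $n^{-2}$. Suppose the first event occurs and the second does not. Then at every node of $B(v,R)$, the same center beats all others by at least $R$, which exceeds the error. Hence $B(v,3r)$ lies in one cluster with probability at least $n^{-1/k}/2$.

Take $s$ independent partitions of this kind. With high probability, every ball $B(v,3r)$ lies in a cluster of one of them. Let $Z_j$ be the set of endpoints of edges of length at most $r$ cut by $P_j$, and obtain $\theta_j$ from Lemma 1. This gives (C1) and (C2). If $B(v,3r)$ lies in a cluster of $P_j$, then $d(v,Z_j)>2r$, which gives (C3). ∎

## 3 Instance-Optimal LDDs from Smooth Covers

Rounding such a cover with random shifts, as in [CF25], gives quality $O(k\log s)$, which is no better than $O(\log n)$. We instead optimize how the nodes choose among the $s$ partitions.

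**Theorem 4 (A Generic Decomposition Theorem).** Given an $(r,\mathcal D,s)$-cover with $1\le r,s\le\mathrm{poly}(n)$, one can compute a random partition of weak diameter at most $\mathcal D$ that cuts each edge $e$ with probability at most
$$40\,\alpha(G,r)\,\ell_e/r+n^{-c}.$$
Here $c$ is any desired constant. The algorithm uses $\tilde O(s)$ operations in $\tilde O(1)$ batches.

*Proof of Theorem 1.* If $\mathcal D\ge n\max_e\ell_e$, output a single cluster. Otherwise put $r=\mathcal D/(60k)$. If $r<1$, singletons have quality at most $60k$. In the remaining case, apply Lemma 2 and Theorem 4. As $\mathcal D\le\mathrm{poly}(n)$, all failure probabilities can be made smaller than $1/\mathcal D$, so they add only $O(1)$ to the quality. ∎

### 3.1 The Labeling Program

Write $\theta(v)=(\theta_1(v),\dots,\theta_s(v))$. For a parameter $\rho>0$ and a function $p:V\to\mathbb R^s$, define
$$g_v(p):=\|p(v)\|_1-2\langle\theta(v),p(v)\rangle+1\qquad(v\in V),$$
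$$g_e(p):=\frac{\rho}{\ell_e}\|p(u)-p(v)\|_1-1\qquad(e=\{u,v\}\in E).$$
We call $p$ *feasible* if all these values are at most $0$, and *almost feasible* if all are at most $1/2$.

**Lemma 3 (Feasibility).** If $\rho\le r/(2\alpha(G,r))$, there is a feasible $p^*$ whose values are probability vectors.

*Proof.* By (C3), each nonempty set $S$ of weak diameter at most $r$ has an index $j(S)$ with $\theta_{j(S)}=1$ on $S$. Sample an optimal weak LDD with diameter $r$, let $S(v)$ be the cluster of $v$, and put $p^*_j(v)=\Pr[j(S(v))=j]$.

Then $\|p^*(v)\|_1=\langle\theta(v),p^*(v)\rangle=1$, so $g_v=0$. For an edge $e=\{u,v\}$, we have $\|p^*(u)-p^*(v)\|_1\le2\Pr[e\text{ is cut}]\le\ell_e/\rho$. ∎

We round with exponential clocks [BNS13], a form of the consistent rounding of [KT02].

**Lemma 4 (Rounding).** From an almost feasible $p$, one can compute with one batch of $O(s)$ operations a random partition of weak diameter at most $\mathcal D$ that cuts each edge $e$ with probability at most $6\ell_e/\rho+16\ell_e/r$.

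*Proof.* Put $x_j(v)=\theta_j(v)\max(p_j(v),0)$. From $g_v\le1/2$ we get
$$\|x(v)\|_1\ge\langle\theta(v),p(v)\rangle\ge\tfrac12\|p(v)\|_1+\tfrac14.\tag{1}$$
Broadcast independent rate-one exponential variables $T_1,\dots,T_s$. Node $v$ picks the index $j(v)$ that minimizes $T_j/x_j(v)$. Two nodes share an output cluster if they pick the same $j$ and share a cluster of $P_j$. The diameter bound follows.

The claim is trivial for edges longer than $r$, so let $e=\{u,v\}$ have $\ell_e\le r$. If $j(u)=j(v)=j$, then $\theta_j(v)>0$, and by (C2) the edge is not cut.

Let $a_j$ and $b_j$ be the minimum and maximum of $x_j(u)$ and $x_j(v)$. Both nodes pick $j$ if $T_j/a_j<T_i/b_i$ for all $i\ne j$. These events are disjoint for different $j$, and each has probability at least $a_j/\sum_ib_i$. Therefore
$$\Pr[j(u)\ne j(v)]\le1-\frac{\sum_ja_j}{\sum_jb_j}\le\frac{\|x(u)-x(v)\|_1}{\|x(v)\|_1}.$$
By $g_e\le1/2$ and (C1), the numerator is at most $3\ell_e/(2\rho)+8\|p(v)\|_1\ell_e/r$. Now apply (1). ∎

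### 3.2 A Basis for Lipschitz Functions

The program is badly conditioned, because the coefficients $\rho/\ell_e$ can be polynomially large. We fix this by a change of variables. It is dual to the $\ell_1$-oblivious routings that precondition transshipment [She17a, RGH+22]. What matters here is that one change of variables serves all $s$ coordinates, with a loss independent of $s$.

**Lemma 5 (Lipschitz Basis).** For $0<\rho\le\mathrm{poly}(n)$, one can compute with $\tilde O(1)$ operations, with high probability, a matrix $\Psi$ with one row $\Psi_v$ per node such that, for some $\Lambda=\tilde O(1)$:

1. $\|\Psi_v\|_1\le\Lambda$ for all nodes, and $\|\Psi_u-\Psi_v\|_1\le\Lambda\ell_e/\rho$ for all edges $e=\{u,v\}$.
2. Suppose $p:V\to\mathbb R^s$ satisfies $\|p(v)\|_1\le1$ and $\|p(u)-p(v)\|_1\le d(u,v)/\rho$ for all $u,v$. Then $p=\Psi Y$ for a matrix $Y$ whose rows have $\ell_1$-norm at most $1$.
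3. The columns form $\tilde O(1)$ groups. Within each group, their supports are nonempty, connected and disjoint.

*Proof.* Let $I\ge0$ be the least integer with $2^I\ge\rho$. For $1\le i\le I$, Lemma 2 with $k=\log n$ gives a $(2^i,\sigma2^i,t)$-cover with $\sigma,t=O(\log n)$. We regard clusters of different partitions as distinct.

For a cluster $a$ of the $j$-th partition at level $i$, put
$$\varphi_{i,a}(v)=\mathbf 1[v\in a]\cdot\frac{\theta_j(v)}{\sum_{j'}\theta_{j'}(v)},$$
using the functions $\theta_j$ of that level. At level $0$, use the indicator functions of singletons. Each $\varphi_i(v)=(\varphi_{i,a}(v))_a$ is a probability vector. We claim that for every edge $e=\{u,v\}$,
$$\|\varphi_i(u)-\varphi_i(v)\|_1\le16t\,\ell_e/2^i.\tag{2}$$
This is trivial if $i=0$ or $\ell_e>2^i$. Otherwise, by (C1) and (C2), each partition contributes at most $8\ell_e/2^i$ before normalization. The denominators are at least $1$ by (C3), so normalization at most doubles the distance.

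Fix a node $z_a$ in each cluster $a$, and let $p_i(v)=\sum_a\varphi_{i,a}(v)p(z_a)$. Since $p_0=p$, telescoping gives
$$p(v)=\sum_b\varphi_{I,b}(v)\,p(z_b)+\sum_{i<I}\sum_{a,b}\varphi_{i,a}(v)\varphi_{i+1,b}(v)\,\big(p(z_a)-p(z_b)\big).$$
Let the columns of $\Psi$ be the nonzero functions among
$$\varphi_{I,b}\qquad\text{and}\qquad\frac{3\sigma2^i}{\rho}\,\varphi_{i,a}\varphi_{i+1,b}\quad(i<I).$$
If such a product is nonzero, then $a$ and $b$ intersect, so $d(z_a,z_b)\le3\sigma2^i$. This proves Property 2.

Since $\sum_{i<I}2^i<2\rho$, each row has norm at most $1+6\sigma$. By (2), the product distribution $\varphi_i\otimes\varphi_{i+1}$ changes by at most $24t\ell_e/2^i$ across $e$. Hence $\|\Psi_u-\Psi_v\|_1\le(16t+72\sigma tI)\ell_e/\rho$, which proves Property 1.

Finally, split each column along the connected components of its support, which takes $\tilde O(1)$ aggregations. This changes neither norm in Property 1. It preserves Property 2, because all pieces can use the same row of $Y$. Grouping the columns by their level and by the partitions containing $a$ and $b$ gives Property 3. ∎

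### 3.3 Solving the Program

After substituting $p=\Psi Y$, we need a solver whose iteration count is only polylogarithmic in $s$. Sherman's area-convexity method [She17b] gives guarantees of this kind for inequalities over stochastic matrices. Appendix B gives an elementary proof of the version we need, with an explicit update rule.

**Lemma 6 (Solver).** Let $A\in\mathbb R^{M\times N}$, with $M\ge2$, have no zero row or column, and let its rows have $\ell_1$-norm at most $\Lambda$, where $\Lambda\ge1$. For $c_i\in[-2,2]^s$, $b_i\in[-1,1]$ and $Y\in\mathbb R^{N\times s}$, put
$$g_i(Y)=\|(AY)_i\|_1+\langle c_i,(AY)_i\rangle+b_i.$$
Suppose that $\max_ig_i(Y^*)\le0$ for some $Y^*$ whose rows have $\ell_1$-norm at most $1$. Then one can find $Y$ with $\max_ig_i(Y)\le1/2$ in $\mathrm{poly}(\Lambda,\log(Ms))$ iterations.

Each column of $A$ stores $2s$ numbers, and an iteration has three parts:

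- Each row $i$ reads the columns $f$ with $A_{if}\ne0$.
- A global sum and a global maximum are computed.
- Each column $f$ computes $O(s)$ sums over the rows $i$ with $A_{if}\ne0$ and updates its numbers.

*Proof of Theorem 4.* Run Steps 1 and 2 for each of the $O(\log n)$ values $\rho=r/2,r/4,\dots$ that are at least $1/4$.

**(Step 1) Change variables.** Compute $\Psi$ by Lemma 5. Let $A$ have the row $\Psi_v$ for each node $v$ and the row $(\rho/\ell_e)(\Psi_u-\Psi_v)$ for each edge $e=\{u,v\}$. These rows have norm at most $\Lambda$. They are nonzero because level $0$ consists of singletons.

**(Step 2) Solve.** Apply Lemma 6 to the functions $g_v(\Psi Y)$ and $g_e(\Psi Y)$. Call $\rho$ *successful* if an almost feasible $p=\Psi Y$ is found within the iteration bound.

**(Step 3) Round.** Apply Lemma 4 to the solution for the largest successful $\rho$. If there is none, output singletons.

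Singletons show that $\alpha(G,r)\le r$. So one of the tested values lies in $\big(r/(4\alpha(G,r)),\,r/(2\alpha(G,r))\big]$. By Lemmas 3, 5 and 6, it is successful with high probability. In that case, Lemma 4 bounds the cut probability by $(24\alpha(G,r)+16)\ell_e/r\le40\alpha(G,r)\ell_e/r$.

For the implementation, each node stores the data of the $\tilde O(1)$ columns whose supports contain it. All rows can then be evaluated after $\tilde O(s)$ local exchanges. A row with $A_{if}\ne0$ is either a node in the support of column $f$ of $\Psi$, or an edge with an endpoint there. Each such edge passes its term to one such endpoint. By Property 3, one aggregation then computes one sum for all columns of a group.

An iteration thus takes $\tilde O(s)$ operations in $\tilde O(1)$ batches, and there are $\tilde O(1)$ iterations. The local computations are entrywise arithmetic, sums and minima. They take $\tilde O(ms)$ work and $\tilde O(1)$ depth. ∎

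## 4 Why Fewer Operations Do Not Suffice

We now prove Theorem 2. The construction hides whether certain high-girth gadgets have small weak diameter, and any good LDD reveals the answer. High-girth graphs were used for HYBRID lower bounds on distance oracles in [KS22]. Our simulation follows the moving-cut argument of [DHK+12].

We use two published results:

- **Girth [ES63].** For $\Delta\ge4$ and $g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ on at most $\Delta^g$ nodes.
- **Tribes [JKS03, Wat18].** Alice holds $A_1,\dots,A_M\subseteq[b]$ and Bob holds $B_1,\dots,B_M\subseteq[b]$, where $M$ and $b$ are large. Deciding with error at most $1/4$ whether $A_i\cap B_i\ne\emptyset$ for all $i$ takes $\Omega(Mb)$ bits, even with public randomness.

### 4.1 The Construction

Put $q=\lceil100k\rceil$, $h=\lfloor n^{1/(10q)}\rfloor$ and $b=h^3$. Let $F$ be a 4-regular graph of girth at least $2q^2+2$ on $f\le4^{2q^2+2}$ nodes. For small enough $c$, we have $f\le h$ and $h=2^{\Omega(\log^{2/3}n)}$.

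Next take an $fb$-regular graph of girth at least $q+1$ on at most $h^{4q+4}\le\sqrt n$ nodes. Disjoint copies of its bipartite double cover form an $fb$-regular bipartite graph $H$ of girth greater than $q$. We choose the number of copies so that each side has $M$ nodes, where $n/(8h)\le M\le n/(4h)$. Name the neighbors of a left node $i$ as $w(i,x,j)$, with $x\in V(F)$ and $j\in[b]$.

The graph $G$ has four parts:

- **Gadgets.** Each left node $i$ gives a copy $F_i$ of $F$ with unit lengths, and a node $z_i$.
- **Wires.** Each right node $w$ gives a path from $w^A$ to $w^B$ with $h$ edges of length $1/h$.
- **Input edges**, of length $q$. For each $i$ and $x$, join $x\in F_i$ to $w(i,x,j)^A$ if $j\in A_i$, and join $z_i$ to $w(i,x,j)^B$ if $j\in B_i$.
- **Hubs**, with edges of length $2q^2$. One hub is joined to all $z_i$ and all $w^B$. The other is joined to all nodes of the $F_i$, all $w^A$, and enough extra leaves to reach $n$ nodes.

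Multiplying all lengths by $h$ makes them integers and does not change $\alpha(G)$.

### 4.2 Analysis

**Lemma 7.** If $A_i\cap B_i\ne\emptyset$ for all $i$, then $\alpha(G)\le10q$.

*Proof.* For $\mathcal D<10q$, chop each wire at uniformly shifted points $\mathcal D$ apart, and cut all other edges. These other edges have length at least $1>\mathcal D/(10q)$.

For $10q\le\mathcal D<10q^2$, take the $F_i$, the wires and the remaining single nodes as clusters. Every node of $F_i$ is within distance $2q+1$ of $z_i$, so the diameter bound holds. Every cut edge has length at least $q>\mathcal D/(10q)$.

For $\mathcal D\ge10q^2$, the hubs let us take all of $G$ as one cluster. ∎

**Lemma 8.** If $A_i\cap B_i=\emptyset$, then every partition of weak diameter at most $q^2$ cuts more than half of the edges of $F_i$.

*Proof.* Consider a simple path of length at most $q^2$ between two nodes of $F_i$. It avoids the hubs and uses at most $q$ input edges. Map each wire to its right node, and each $F_{i'}\cup\{z_{i'}\}$ to $i'$. The path becomes a closed walk of at most $q$ steps in $H$. By the girth bound, the edges of this walk form a tree.

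Suppose the path leaves $F_i$ along the edge from $x$ to $w^A$, where $w=w(i,x,j)$ and $j\in A_i$. Then the walk must return to $i$ over the same edge $\{i,w\}$ of $H$. Since $j\notin B_i$, only one edge of $G$ lies over $\{i,w\}$. The path would use it twice, which is impossible.

Thus distances up to $q^2$ between nodes of $F_i$ are realized inside $F_i$. Each cluster therefore meets $F_i$ within a ball of $F_i$ of radius $q^2$, and such a ball induces a tree. So the uncut edges of $F_i$ form a forest, which has fewer than $f$ of the $2f$ edges. ∎

*Proof of Theorem 2.* Suppose the algorithm takes $T<h/2$ rounds, and run it with $\mathcal D=q^2$. Say that $F_i$ *passes* if at most half of its edges are cut.

If all pairs intersect, then by Lemma 7 each gadget edge is cut with probability at most $10k/q\le1/10$. By Markov's inequality, each gadget passes with probability at least $4/5$. If some pair is disjoint, then by Lemma 8 its gadget passes with probability at most $1/10$. So $O(\log n)$ independent runs decide Tribes: accept if every gadget passes in a majority of the runs.

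It remains to simulate a run. Give the nodes along each wire the levels $0,\dots,h$, starting at $w^A$. Give the $z_i$ and their hub level $h$, and give all other nodes level $0$. Alice's input affects only level $0$, Bob's affects only level $h$, and adjacent nodes differ by at most one level.

We maintain that after $t$ rounds, Alice knows the states of all levels below $h-t$, and Bob knows those of all levels above $t$. As $t<h/2$, every node is known to one of them. They can therefore announce all global messages of the next round, using $O(n\log^2n)$ bits. This maintains the invariant, and in the end Alice knows the output on all gadgets.

The total communication is $O(hn\log^3n)$, whereas Tribes needs $\Omega(Mb)=\Omega(nh^2)$ bits. This is a contradiction for large $n$. Hence $T\ge h/2=n^{\Omega(1/k)}$. ∎

## 5 Why the Diameter Cannot Be Strong

To prove Theorem 3, we build a hierarchy in which each piece owes its small weak diameter to nodes of the next level. Many pieces compete for these nodes. The recursion resembles the Descartes construction of triangle-free graphs of large chromatic number [Des54].

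We use bipartite Ramanujan graphs [MSS15]. For all $\Delta\ge3$ and $j\ge0$, there is a $\Delta$-regular bipartite graph with $2^j\Delta$ nodes per side whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$.

### 5.1 The Construction

Put $\mathcal D=q^t$, $N_0=16$ and $N_i=N_{i-1}^{4\mathcal D+2}$. The graph $G_i$ has $N_i$ distinguished nodes, called *ports*. The graph $G_0$ consists of 16 isolated ports.

To build $G_i$, take an $N_{i-1}$-regular bipartite Ramanujan graph with $N_i$ nodes per side. Its right nodes become the ports of $G_i$. For each left node, with neighborhood $Q$, do the following:

1. Make $Q$ a clique, called a *level-$i$ clique*.
2. Add a fresh copy of $G_{i-1}$ and join its ports to $Q$ by a perfect matching.

All new clique and matching edges have length $q^{i-1}$. Finally, $G$ consists of $G_t$ and a hub joined to the ports of $G_t$ by edges of length $2\mathcal D$. We have $\log n=O(\sum_i\log N_i)=O((5q^t)^t)$.

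### 5.2 Analysis

**Weak diameter.** Every node of $G_i$ is within distance $q^i$ of a port. For $i<t$, any two ports of a copy of $G_i$ are within distance $3q^i$ in $G$. So each copy has weak diameter at most $5q^i$, and $G$ has diameter at most $6q^t$.

Let $r$ be the required diameter. If $r<6q$, use singletons. If $6q^i\le r<6q^{i+1}$ with $1\le i<t$, use the copies of $G_i$ and singletons. If $r\ge6q^t$, use one cluster. In each case, every cut edge is longer than $r/(6q)$. Hence $\alpha(G)\le6q$.

**Strong diameter.** Fix a partition of strong diameter at most $\mathcal D$. For a node set $S$, let
$$\mathrm{col}(S)=\sum_C\big(|C\cap S|/|S|\big)^2,$$
where $C$ ranges over the clusters. This is the probability that two independent uniform nodes of $S$ share a cluster. Let $a_i$ be the average of col over the port sets of all copies of $G_i$. Let $b_i$ be its average over all level-$i$ cliques, and put $b_{t+1}=0$.

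Suppose a cluster contains a fraction $\mu$ of the ports of a copy of $G_i$. By the singular value bound, the mean square of its fraction in the level-$i$ cliques of that copy is at most $\mu^2+4\mu/N_{i-1}$. Summing over clusters and averaging over copies gives
$$b_i\le a_i+4/N_{i-1}.\tag{3}$$

Next, fix a copy $X$ of $G_i$. Consecutive ports on a path in $X$ lie in a common level-$i$ clique, and each port shares a clique with fewer than $N_{i-1}^2$ others. All lengths are at least $1$. So each port reaches at most $R_i:=N_{i-1}^{2\mathcal D}$ ports by paths in $X$ of length at most $\mathcal D$. The clusters contained in $X$ therefore contribute at most $R_i/N_i$ to the col value of its ports.

Now let $C$ be a cluster that meets $X$ but is not contained in it. The hub is a singleton cluster, so $i<t$. Let $Q$ be the level-$(i+1)$ clique matched to $X$, so that $|Q|=N_i$. Each port of $X$ in $C$ has a path in $C$ of length at most $\mathcal D$ that leaves $X$. This path first leaves through a matching edge into $C\cap Q$. Hence $C$ contains at most $R_i|C\cap Q|$ ports of $X$, and
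$$a_i\le R_i/N_i+R_i^2\,b_{i+1}.\tag{4}$$

If $b_{i+1}\le5/N_i$, then (4) gives $a_i\le6R_i^2/N_i\le1/N_{i-1}$, and (3) gives $b_i\le5/N_{i-1}$. By downward induction, $b_1\le5/16$.

So every such partition cuts a uniform edge of a uniform level-1 clique with probability more than $1/2$. These edges have length $1$. Under any distribution on such partitions, some unit edge is thus cut with probability at least $1/2$, and the quality is at least $\mathcal D/2$. This proves Theorem 3. ∎

## References

- [AP90] B. Awerbuch, D. Peleg. Sparse partitions. FOCS 1990.
- [Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
- [BEL20] R. Becker, Y. Emek, C. Lenzen. Low diameter graph decompositions by approximate distance computation. ITCS 2020.
- [BNS13] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.
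- [CCG+98] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.
- [CF25] J. Conroy, A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. STOC 2025.
- [Des54] B. Descartes. Solution to advanced problem 4526. Amer. Math. Monthly 61, 1954.
- [DGH+24] J. Dou, T. Götte, H. Hillebrandt, C. Scheideler, J. Werthmann. Distributed and parallel low-diameter decompositions for arbitrary and restricted graphs. arXiv:2411.19859.
- [DHK+12] A. Das Sarma et al. Distributed verification and hardness of distributed approximation. SIAM J. Comput. 41, 2012.
- [ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle 12, 1963.
- [GKL03] A. Gupta, R. Krauthgamer, J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS 2003.
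- [JKS03] T. S. Jayram, R. Kumar, D. Sivakumar. Two applications of information complexity. STOC 2003.
- [KPP26] R. Krauthgamer, A. Petruschka, N. Petruschka. Fast metric decompositions in high dimension. arXiv:2608.22488.
- [KR11] R. Krauthgamer, T. Roughgarden. Metric clustering via consistent labeling. Theory of Computing 7, 2011.
- [KS22] F. Kuhn, P. Schneider. Routing schemes and distance oracles in the hybrid model. DISC 2022.
- [KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM 49, 2002.
- [MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [MSS15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. Ann. of Math. 182, 2015.
- [RGH+22] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected (1+ε)-shortest paths via minor-aggregates. STOC 2022.
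- [RHM+23] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. STOC 2023.
- [She17a] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA 2017.
- [She17b] J. Sherman. Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. STOC 2017.
- [Wat18] T. Watson. Communication complexity with small advantage. CCC 2018.

## A Full Analysis of Lemma 1

If $Z=\emptyset$, take $\theta=1$. Otherwise, call a function $f$ *$(L,\delta)$-smooth* if $|f(u)-f(v)|\le L\,d(u,v)+\delta$ for all $u,v$.

Start with $f=\min(\tilde d,r)$, where $\tilde d$ is a $(17/16)$-approximate distance to $Z$. This function is $(1,r/16)$-smooth. It is $0$ on $Z$ and equals $r$ wherever $d(v,Z)\ge r$.

Put $J=\lceil\log_2(2r)\rceil$ and $\eta=1/J$. We show how to turn an $(L,\delta)$-smooth $f$ into an $(L',\delta/2)$-smooth $f'$, where $L'=(1+\eta)L$ and $|f'-f|\le\delta$.

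The function $g(v)=\min_u\big(f(u)+L'd(u,v)\big)$ is $L'$-Lipschitz and satisfies $f-\delta\le g\le f$. So it suffices to find $f'$ with $g\le f'\le g+\delta/2$.

If $u$ attains the minimum for $v$, then
$$f(u)+L'd(u,v)\le f(v)\le f(u)+L\,d(u,v)+\delta,$$
so $L\,d(u,v)\le\delta/\eta$. On a shortest path from $u$ to $v$, the function $f$ therefore stays within $b:=2\delta/\eta$ of $f(v)$.

Divide the real line into half-open intervals of length $6b$ in two ways, offset by $3b$. For each division, do the following:

1. Let $a(v)$ be the left end of the interval containing $f(v)$.
2. Delete all edges $\{u,v\}$ with $a(u)\ne a(v)$.
3. Join the virtual source to each node $u$ with length $(f(u)-a(u))/L'$.
4. Run SetSSP with $\epsilon=\eta/24$, obtaining distances $\tilde d$, and output $a(v)+L'\tilde d(v)$.

The output is always at least $g(v)$, because $\tilde d(v)$ is the length of an actual path. In one of the two divisions, $[f(v)-b,f(v)+b]$ lies in a single interval. There the optimal path survives, and the output is at most $g(v)+6b\epsilon=g(v)+\delta/2$. Let $f'(v)$ be the smaller of the two outputs.

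After $J$ such steps, we have $L\le e$ and $\delta\le1$. Distinct nodes have distance at least $1$, so $f$ is 4-Lipschitz. Each value has moved by at most $r/8$ in total. Truncating $2f/r-1/2$ to $[0,1]$ gives the required $\theta$. ∎

## B Full Analysis of Lemma 6

### B.1 Algorithm Description

For each column $f$ of $A$, we keep a probability vector $X_f$ on $[s]\times\{+,-\}$, which is initially uniform. It represents $Y_{fj}=X_{f,j,+}-X_{f,j,-}$. The matrix $Y^*$ has a representation $X^*$ of this form, obtained by splitting any unused mass equally between $(1,+)$ and $(1,-)$.

We use the parameters
$$\eta=\frac1{8\Lambda},\qquad\kappa=8\ln M,\qquad L=C\ln(2s\kappa\Lambda),\qquad\nu=\frac1{64\kappa^2\Lambda^3L^2},\qquad\beta=\frac\nu{640\Lambda}.$$
The absolute constant $C$ is large enough that $L\ge\ln(6s/\beta)$.

Let $y=AY$ and $z_{ij}=\sum_f|A_{if}|(X_{f,j,+}+X_{f,j,-})$, so that $\sum_jz_{ij}\le\Lambda$. Define
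$$h_i=b_i+\sum_j\Big(\sqrt{y_{ij}^2+\eta^2z_{ij}^2}+c_{ij}y_{ij}\Big),\qquad\Phi=\frac1\kappa\ln\sum_ie^{\kappa h_i}.$$
These functions are convex in $X$. Since $g_i\le h_i\le g_i+1/8$, we have
$$\max_ig_i\le\Phi\le\max_ig_i+\tfrac14.\tag{5}$$
For positive $X$, we also have $|\partial h_i/\partial X_{fa}|\le4|A_{if}|$ for every coordinate $a$.

Put $w_i=e^{\kappa h_i}/\sum_{i'}e^{\kappa h_{i'}}$ and $W_f=\sum_iw_i|A_{if}|$. Then $W_f>0$ and $\sum_fW_f\le\Lambda$. Further, let
$$\gamma_{fa}=\frac1{4W_f}\frac{\partial\Phi}{\partial X_{fa}}\in[-1,1],\qquad\xi_{fa}=\gamma_{fa}-\langle\gamma_f,X_f\rangle,$$
$$\Delta_{fa}=-X_{fa}\xi_{fa}+\beta\Big(\frac1{2s}-X_{fa}\Big).$$

While $\max_ig_i>1/2$, the algorithm replaces $X$ by $X+\tau_0\Delta$, for a step size $\tau_0\le1/10$ fixed below. Since $\nabla\Phi=\sum_iw_i\nabla h_i$, an iteration has the form stated in the lemma.

### B.2 Analysis

**Invariant.** We maintain $X_{fa}\ge\beta/(6s)$. The entries of each $\Delta_f$ sum to zero, and for $0\le\tau\le1/10$,
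$$X_{fa}+\tau\Delta_{fa}\ge(1-3\tau)X_{fa}+\frac{\tau\beta}{2s}\ge\frac\beta{6s}.$$
So the invariant holds along the whole step. It also implies
$$|\Delta_{fa}|\le5X_{fa}\le10\,(X_{fa}+\tau\Delta_{fa}).\tag{6}$$

**Potential.** The function $\Phi$ may barely decrease while a useful coordinate of $X$ is still tiny. We therefore also track a cross-entropy with $X^*$:
$$H_i=\sum_f|A_{if}|\sum_aX^*_{fa}\ln\frac1{X_{fa}}\in[0,\Lambda L],\qquad K=\mathbb E[H],\qquad\Gamma=\Phi+\nu K.$$
Expectations and covariances are over a row $i$ drawn from $w$. Primes denote derivatives along $\tau\mapsto X+\tau\Delta$. Differentiating the weights gives $K'=\mathbb E[H']+\kappa\,\mathrm{Cov}(h',H)$.

**First derivative.** Let $S=\sum_fW_f\sum_aX_{fa}\xi_{fa}^2$. At $\tau=0$,
$$\Phi'=4\sum_fW_f\langle\gamma_f,\Delta_f\rangle\le-4S+8\beta\Lambda.$$
As long as the algorithm runs, (5) gives $\Phi(X)-\Phi(X^*)\ge1/4$. By convexity,
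$$\mathbb E[H']=-\sum_fW_f\sum_aX^*_{fa}\frac{\Delta_{fa}}{X_{fa}}\le\tfrac14\langle\nabla\Phi,X^*-X\rangle+\beta\Lambda\le-\tfrac1{16}+\beta\Lambda.$$
By the range of $H$ and the Cauchy–Schwarz inequality,
$$|\mathrm{Cov}(h',H)|\le\Lambda L\,\mathbb E|h'|\le4\Lambda L\sum_fW_f\|\Delta_f\|_1\le4\Lambda L\big(\sqrt{\Lambda S}+2\beta\Lambda\big).$$
We combine these three bounds, using $\nu\le1$ and $8\nu\kappa\Lambda L\le1$:
$$\Gamma'(0)\le\big(-4S+4\nu\kappa\Lambda^{3/2}L\sqrt S\big)-\frac\nu{16}+10\beta\Lambda.$$
The bracket is at most $\nu^2\kappa^2\Lambda^3L^2=\nu/64$, and $10\beta\Lambda=\nu/64$. Hence $\Gamma'(0)\le-\nu/32$.

**Second derivative.** For $0\le\tau\le1/10$, inequality (6) gives $|y'_{ij}|,|z'_{ij}|\le10z_{ij}$. Therefore
$$0\le h_i''\le\sum_j\frac{(y'_{ij})^2+\eta^2(z'_{ij})^2}{\eta z_{ij}}\le1600\Lambda^2.$$
It also gives $|h_i'|\le20\Lambda$, $|H_i'|\le10\Lambda$ and $|H_i''|\le100\Lambda$. Now
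$$\Phi''=\mathbb E[h'']+\kappa\,\mathrm{Var}(h'),$$
$$K''=\mathbb E[H'']+2\kappa\,\mathrm{Cov}(h',H')+\kappa\,\mathrm{Cov}(h'',H)+\kappa^2\,\mathbb E\big[(h'-\mathbb Eh')^2(H-\mathbb EH)\big].$$
So $|\Gamma''|\le B:=C'\kappa^2\Lambda^3L$ for an absolute constant $C'\ge1$.

**Number of iterations.** Choose $\tau_0=\nu/(32B)$. By Taylor's theorem, each iteration decreases $\Gamma$ by at least
$$\frac{\tau_0\nu}{32}-\frac{B\tau_0^2}2=\frac{\nu^2}{2048B}.$$
Since $|\Gamma|=O(\Lambda)$ throughout, the algorithm stops after $O(\Lambda B/\nu^2)=\mathrm{poly}(\Lambda,\log(Ms))$ iterations. ∎
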